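# A Short Proof of a Corrected Design Theorem for Performance Constrained Event-triggered Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— Amini, Zeinali, Asif and Mohammadi compute the control gain and the event-triggering threshold of a linear multi-agent system from one convex program. Their main theorem asserts consensus at a prescribed exponential rate despite gain uncertainty. We show that this theorem is false as printed, and give a short proof of a corrected version with the same program and design formulas. The correction assumes that the input matrix has full row rank, adds an explicit condition on the uncertainty level, and changes the overshoot constant. Counterexamples show that none of these three changes can be omitted. A smaller convex program, treated by the same method, gives any prescribed rate and resilience level for every controllable pair. The network is undirected and connected throughout.**

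## I. Introduction

In event-triggered consensus, an agent broadcasts its state only when the estimate held by its neighbours has become too inaccurate. Theorem 1 of Amini *et al.* [1] selects the control gain and the event-triggering threshold (ET) together, from linear matrix inequalities (LMIs) whose size is independent of the number of agents. The argument in [1] is the only one we know for this theorem. It deletes a row of the Laplacian and builds a reduced system with a pseudo-inverse. It then uses two auxiliary lemmas, the S-procedure, a congruence and a matrix bounding lemma. The statement that it reaches has three defects.

First, the argument sets $\Omega=PBK$ with $\Omega$ negative definite. This is possible only if the input matrix $B$ has full row rank. Otherwise the designed network can diverge.

Second, the factors $P$ and $B$ change order between (24) and (25) of [1]. An admissible gain perturbation can then cause divergence even when $B$ is invertible.

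Third, deleting a row destroys the symmetry of the Laplacian. The stated overshoot constant fails for the reduced state, even for single integrators.

The printed statement therefore cannot be proved, and we prove a corrected one. The simplification comes from keeping all rows of the Laplacian and reading the LMI as a short list of bounds. One Cauchy–Schwarz inequality and three scalar Young inequalities then suffice.

The tools are classical. Absorbing a relative triggering error into a Lyapunov derivative is due to Tabuada [2], and was applied to consensus in [3]; see the survey [4]. The model-based protocol comes from [5], [6]. Our second program uses the standard gain $-B^TQ^{-1}$ of [7]. This gain appears with matched uncertainty in [8], and with a rate parameter and a time-dependent threshold in [9]. Viewing the triggering error as a gain perturbation is in the spirit of [10].

The contributions are as follows: (i) a short proof of the corrected theorem, under a rank condition and a condition on the uncertainty level (Theorem 1); (ii) a different, always feasible program that needs neither condition (Theorem 2); and (iii) a counterexample for each defect (Section IV).

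## II. Preliminaries and Problem Statement

The network is a connected undirected weighted graph on $N\ge2$ nodes. Table I collects the notation.

TABLE I: Notation.

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm, or the induced matrix norm |
| $(\cdot)^\dagger$ | Moore–Penrose inverse |
| $a_{ij}$, $L$ | Edge weights and Laplacian |
| $\lambda_2$, $\lambda_N$ | Smallest positive and largest eigenvalue of $L$ |
| $G_{[N]}$, $L_{[n]}$ | $I_N\otimes G$ and $L\otimes I_n$ |
| $\kappa$ | $\lambda_{\max}(P)/\lambda_{\min}(P)$ for the matrix $P>0$ in use |

The agents obey

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m, \tag{1}$$

with $(A,B)$ controllable. If agent $i$ last broadcast at time $t^i_k$, its state is estimated by $\tilde x_i(t)=\exp(A(t-t^i_k))\,x_i(t^i_k)$, with error $e_i=\tilde x_i-x_i$. The control law is

$$u_i=(K+\Delta_i(t))X_i,\qquad X_i=\sum_j a_{ij}(\tilde x_i-\tilde x_j). \tag{2}$$

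Agent $i$ broadcasts at time $0$, and afterwards as soon as

$$\|e_i\|\ge\phi\|X_i\|\quad\text{and}\quad e_i\ne0. \tag{3}$$

This is the rule of [1], except that we do not count broadcasts with $e_i=0$, which change nothing. A broadcast resets $e_i$ to zero and may set off others at the same instant. These are processed in any order. Hence $\|e_i\|\le\phi\|X_i\|$ at all times.

**Assumption 1.** Each $\Delta_i$ is measurable and $\|\Delta_i(t)\|\le\rho$.

In [1] this bound is imposed in the Frobenius norm, which is more restrictive, and the program is run with the input $\delta=\sqrt N\rho$.

**Design Objectives:** Given $\zeta>0$ and $\rho\ge0$, we seek $K$ and $\phi$ that give consensus at rate $\zeta$ under Assumption 1, with an upper bound on $K$ and a lower bound on $\phi$.

## III. Problem Formulation

Let $x,e,u,X$ be the stacked vectors. Put $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_N)$ and $y=L_{[n]}x$. Then

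$$X=y+L_{[n]}e,\qquad \phi^{-1}\|e\|\le\|X\|\le\|y\|+\lambda_N\|e\|. \tag{4}$$

For any $G\ge0$, the blocks of $G^{1/2}_{[N]}y$ sum to zero, so

$$y^T(L\otimes G)y\ge\lambda_2\,y^TG_{[N]}y. \tag{5}$$

***A. Consensus to Stability***: Consensus is equivalent to $y\to0$. The reduced state of [1] is $x_{[r]}=(y_1,\dots,y_{N-1})$. Since $y_N=-\sum_{i<N}y_i$, we have $\|x_{[r]}\|\le\|y\|\le\sqrt N\|x_{[r]}\|$.

**Definition 1.** Given $P>0$, the network reaches *$\zeta$-exponential consensus with matrix $P$* if every solution exists for all $t\ge0$ and satisfies

$$\|y(t)\|\le\sqrt\kappa\,\exp(-\zeta t)\|y(0)\|,\qquad \|x_{[r]}(t)\|\le\sqrt{N\kappa}\,\exp(-\zeta t)\|x_{[r]}(0)\|. \tag{6}$$

The second bound follows from the first. Let $V=y^TP_{[N]}y$ and $S=A^TP+PA+2\zeta P$. The vector $y$ does not jump at broadcasts, and $\dot y=A_{[N]}y+(L\otimes B)u$. Thus, almost everywhere,

$$\dot V+2\zeta V=y^TS_{[N]}y+2y^T(L\otimes PB)u. \tag{7}$$

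If (7) is nonpositive, then $V(t)\le\exp(-2\zeta t)V(0)$, and (6) holds for as long as the solution exists.

Existence for all time is a separate matter, for which [1] refers to earlier work. Related schemes ensure it by adding a second trigger [11]. The next lemma settles it directly.

**Lemma 1.** If $\phi\lambda_N<1$, then for any $K$ there are finitely many broadcasts in each bounded time interval.

*Proof.* Between broadcasts, $\dot X_i=AX_i$ and $\dot e_i=Ae_i-Bu_i$. An agent broadcasts at most once at any instant. After that instant, each agent has either $\|e_i\|<\phi\|X_i\|$, which persists for a positive time, or $e_i=X_i=0$, which persists until the next broadcast. So the broadcast instants form an increasing sequence.

Suppose that this sequence converges to $T<\infty$. Let $J$ be the set of agents that broadcast infinitely often, and choose $t_0<T$ after the last broadcast of all the others. For $i\in J$ put

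$$w_i=X_i-\sum_{j\in J}L_{ij}e_j=\sum_{j\in J}L_{ij}x_j+\sum_{j\notin J}L_{ij}\tilde x_j .$$

On $[t_0,T)$ the vector $w$ has no jumps, and $\dot w_i=Aw_i+\sum_{j\in J}L_{ij}Bu_j$. Principal submatrices of $L$ have norm at most $\lambda_N$, so $\|w\|\ge(1-\phi\lambda_N)\|X_J\|$. Hence $\|\dot w\|\le C\|w\|$ for some constant $C$. By Grönwall's inequality, either $w\equiv0$ or $w$ has a nonzero limit at $T$.

In the first case $X_J\equiv0$ and $e_J\equiv0$, so no agent of $J$ broadcasts after $t_0$. In the second case $\dot e_J$ is bounded, and each $e_i$ with $i\in J$ is reset at times tending to $T$. So $e_J\to0$ and $X_J\to w(T^-)\neq0$, and some agent of $J$ never satisfies (3) near $T$. Both cases contradict the choice of $J$. □

***B. Parameter Design***: We first recall the program of [1]. It contains a constant $\mu$, written there as $\|M_{[n]}\|$. This equals $\sqrt{2n(N-1)}$ in the Frobenius norm and $\sqrt N$ in the induced norm. We use only $\mu>1$.

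The inputs are $\zeta>0$ and $\delta\ge0$. The variables are symmetric $n\times n$ matrices $P>0$ and $\Omega<0$, and positive scalars $\gamma$, $\tau_1,\dots,\tau_4$, $\epsilon_1,\epsilon_2,\epsilon_3$, $\theta_1,\dots,\theta_4$. The program minimizes $\mathcal F=\theta_1+\theta_2+\theta_3+\theta_4$ subject to

$$\Psi<0,\quad \begin{bmatrix}\theta_1I&I\\ I&P\end{bmatrix}>0,\quad \begin{bmatrix}-\theta_2I&\Omega\\ \Omega&-I\end{bmatrix}<0,\quad \tau_4<\theta_3,\quad \gamma<\theta_4. \tag{8}$$

Here $\Psi$ is a symmetric $9\times9$ block matrix with diagonal

$$(\Psi_{11},\ \Psi_{22},\ -\tau_1I,\ \Psi_{44},\ -\tau_3I,\ -\gamma I,\ -\epsilon_1I,\ -\epsilon_2I,\ -\epsilon_3I),$$

where

$$\begin{aligned}
\Psi_{11}&=S+2\lambda_2\Omega+\tau_1\delta^2\lambda_N^2I+\epsilon_1\lambda_N^2BB^T,\\
\Psi_{22}&=\big(-\tau_4+\lambda_N^2(\epsilon_3+\tau_3\delta^2+\tau_2)\big)I,\qquad \Psi_{44}=(-\tau_2+\epsilon_2\lambda_N^2)I .
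\end{aligned}$$

Its only nonzero blocks above the diagonal are

$$\Psi_{15}=I,\qquad \Psi_{16}=\Psi_{69}=\mu I,\qquad \Psi_{18}=\Omega,\qquad \Psi_{37}=\Psi_{57}=P .$$

**Theorem 1.** Take any feasible point of (8), and set

$$\phi=(\tau_4\gamma)^{-1/2},\qquad K=B^\dagger P^{-1}\Omega. \tag{9}$$

Then $\phi\lambda_N\le1/\mu<1$, and

$$KK^T\le\theta_1^2\theta_2\,B^\dagger B^{\dagger T},\qquad \phi\ge(\theta_3\theta_4)^{-1/2}. \tag{10}$$

Suppose in addition that

- **(H1)** $\operatorname{rank}B=n$;
- **(H2)** $\rho\,\|B^TPv\|\le\delta\min\{\mu,\lambda_N\}\,\|P\|\,\|B^Tv\|$ for all $v\in\mathbb R^n$.

Then, under Assumption 1, the network reaches $\zeta$-exponential consensus with matrix $P$.

*Proof.* The last four constraints in (8) say that $\|P^{-1}\|<\theta_1$, $\|\Omega\|^2<\theta_2$, $\tau_4<\theta_3$ and $\gamma<\theta_4$. This gives (10).

Write $\lambda=\lambda_N$, $c=\tau_3\delta^2\lambda^2+\epsilon_2\lambda^4$ and $g=\gamma/\mu^2-1/\epsilon_3$. The principal submatrices of $\Psi$ on the blocks $\{2,4\}$, $\{3,5,7\}$ and $\{1,6,8,9\}$ are negative definite. By Schur complements, $g>0$ and

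$$\tau_4>\epsilon_3\lambda^2+c,\qquad \Big(\frac1{\tau_1}+\frac1{\tau_3}\Big)\|P\|^2<\epsilon_1,\qquad \Psi_{11}+\frac{\Omega^2}{\epsilon_2}+\frac Ig<0. \tag{11}$$

The Cauchy–Schwarz inequality gives

$$\phi^{-1}\ge\mu\sqrt{(\epsilon_3\lambda^2+c)(\epsilon_3^{-1}+g)}\ge\mu\lambda+\mu\sqrt{cg}.$$

Hence $\phi\lambda\le1/\mu$, and Lemma 1 applies. Since $(\phi^{-1}-\lambda)\|e\|\le\|y\|$ by (4), we also obtain

$$\mu^2c\,\|e\|^2\le\|y\|^2/g. \tag{12}$$

By (H1), $PBK=\Omega$. The last term of (7) is therefore the sum of the three terms on the left below:

$$\begin{aligned}
2y^T(L\otimes\Omega)y&\le2\lambda_2\,y^T\Omega_{[N]}y,\\
2y^T(L^2\otimes\Omega)e&\le\epsilon_2^{-1}\|\Omega_{[N]}y\|^2+\epsilon_2\lambda^4\|e\|^2,\\
2y^T(L\otimes PB)\Delta X&\le2\lambda\rho\,\|(B^TP)_{[N]}y\|\,(\|y\|+\lambda\|e\|)\\
&\le2\lambda^2\delta\,\|P\|\,\|B^T_{[N]}y\|\,(\|y\|+\mu\|e\|)\\
&\le\epsilon_1\lambda^2\|B^T_{[N]}y\|^2+\delta^2\lambda^2\big(\tau_1\|y\|^2+\tau_3\mu^2\|e\|^2\big).
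\end{aligned}$$

The first line is (5) with $G=-\Omega$. The second is Young's inequality $2ab\le a^2/s+sb^2$ with $s=\epsilon_2$. The third uses (4), and the fourth uses (H2). The fifth is Young's inequality with $s=\tau_1$ and $s=\tau_3$, followed by the middle bound in (11).

Adding these estimates, and then using (12) and (11),

$$\dot V+2\zeta V\le y^T\Big(\Psi_{11}+\frac{\Omega^2}{\epsilon_2}\Big)_{[N]}y+\mu^2c\|e\|^2\le y^T\Big(\Psi_{11}+\frac{\Omega^2}{\epsilon_2}+\frac Ig\Big)_{[N]}y\le0.\qquad\square$$

**Remark 1.** Theorem 1 of [1] omits (H1) and (H2), and claims the constant $\kappa$ for $x_{[r]}$. By (6), that constant is valid for $y$, and it is valid for $x_{[r]}$ when $\kappa\ge N$.

With $\delta=\sqrt N\rho$, as in [1], condition (H2) holds in each of the following cases:

- there is no uncertainty;
- $P$ commutes with $BB^T$ and $N\lambda_N^2\ge1$;
- $B$ has rank $n$ and condition number at most $\sqrt N\min\{\mu,\lambda_N\}$.

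Under (H1), it can always be secured in advance by increasing the input $\delta$. We do not claim that (H2) or the constant $\sqrt{N\kappa}$ is sharp.

The guarantee that [1] seeks for all controllable pairs also follows from (7), once the program is changed.

**Theorem 2.** Let $(A,B)$ be any controllable pair, and let $\zeta>0$ and $\rho\ge0$. Consider minimizing $\theta+\nu$ over $Q>0$ and scalars $\theta,\nu>0$, subject to

$$\begin{bmatrix}AQ+QA^T+2\zeta Q-\lambda_2BB^T&Q\\ Q&-(\nu/\lambda_N)I\end{bmatrix}<0,\quad \begin{bmatrix}\theta I&I\\ I&Q\end{bmatrix}>0,\quad 4\rho^2\nu\le1. \tag{13}$$

This program is feasible. At any feasible point, set

$$P=Q^{-1},\qquad K=-B^TP,\qquad \phi=\frac1{2\lambda_N(1+\sqrt\nu\,\|K\|)}. \tag{14}$$

Then $\|K\|\le\theta\|B\|$ and $\phi^{-1}\le2\lambda_N(1+\theta\sqrt\nu\|B\|)$. Under Assumption 1, the network reaches $\zeta$-exponential consensus with matrix $P$.

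*Proof.* The second constraint gives $\|P\|<\theta$, and hence both bounds. Lemma 1 applies because $\phi\lambda_N\le\frac12$. A Schur complement, multiplied by $P$ on both sides, turns the first constraint into

$$S-\lambda_2K^TK+(\lambda_N/\nu)I<0. \tag{15}$$

Write $u=z+h$, with $z=K_{[N]}y$ and $h=K_{[N]}L_{[n]}e+\Delta X$. By (4), (13) and (14),

$$\sqrt\nu\,\|h\|\le\big(\sqrt\nu\|K\|\lambda_N\phi+\tfrac12\big)\|X\|=(1-\lambda_N\phi)\|X\|\le\|y\| .$$

Since $u^TL_{[m]}u\ge0$, inequality (5) gives

$$2y^T(L\otimes PB)u=-2z^TL_{[m]}(z+h)\le h^TL_{[m]}h-z^TL_{[m]}z\le\frac{\lambda_N}\nu\|y\|^2-\lambda_2\|K_{[N]}y\|^2 .$$

By (15), the expression (7) is nonpositive.

For feasibility we use Bass's Gramian construction [12]. Fix $\nu>0$ with $4\rho^2\nu\le1$. For $\alpha>\|A\|$ let

$$Q=\lambda_2\int_0^\infty\exp(-2\alpha t)\exp(-At)BB^T\exp(-A^Tt)\,dt .$$

Controllability gives $Q>0$, and integrating the derivative of the integrand gives $AQ+QA^T+2\alpha Q=\lambda_2BB^T$. The first constraint thus reduces to $(\lambda_N/\nu)Q<2(\alpha-\zeta)I$. This holds for large $\alpha$, because $Q$ decreases with $\alpha$. Finally take $\theta>\|Q^{-1}\|$. □

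**Remark 2.** The largest LMI in (13) has order $2n$, against $9n$ in (8). The graph enters (13) only through $\lambda_2$ and $\lambda_N$.

## IV. Counterexamples

The infimum of $\mathcal F$ in (8) is never attained, since $\theta_3$ can always be lowered slightly. Call a feasible point *near-optimal* if $\mathcal F\le\inf\mathcal F+1$. Each example below applies to every near-optimal point, so solving (8) more accurately does not help.

**Lemma 2.** Fix the graph, $\zeta$, $\delta$, a matrix $P>0$ and a number $C_0$. There is a single point that is feasible in (8) for all $(A,B)$ with $A^TP+PA+\lambda_N^2BB^T\le C_0I$. In particular, (8) is always feasible.

*Proof.* Take $\epsilon_1=\epsilon_3=1$, $\tau_1=\tau_3=3\|P\|^2$, $\gamma=2\mu^2$, $\Omega=-\omega I$ and $\epsilon_2=\omega^2$. The principal submatrix of $\Psi$ on $\{3,5,6,7,8,9\}$ is negative definite. Eliminating it adds to $\Psi_{11}$ a matrix independent of $\omega$, $A$ and $B$. The term $-2\lambda_2\omega I$ makes the sum negative definite for large $\omega$, uniformly in $(A,B)$. Blocks 2 and 4 are decoupled from the rest. Now choose $\tau_2$, then $\tau_4$, and then $\theta_1,\dots,\theta_4$ large enough. □

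The first two examples have $N=n=2$ and $a_{12}=1$, so $\lambda_2=\lambda_N=2$. The rate $\zeta>0$ is arbitrary and fixed, and $\Delta_1=\Delta_2=D$ is constant. The pair $(A,B)$ depends on a large parameter $\beta$. All constants, including those in $O(\cdot)$, are independent of $\beta$ and of the near-optimal point.

In both examples Lemma 2 bounds $\inf\mathcal F$ independently of $\beta$. Hence $\|BK\|\le\theta_1\sqrt{\theta_2}=O(1)$. Solutions exist for all time by Lemma 1 and the first assertion of Theorem 1.

Put $d=x_1-x_2=(r,v)$ and $X_1=-X_2=(\tilde r,\tilde v)$. Then $\|X_1-d\|=\|e_1-e_2\|\le2\phi\|X_1\|\le\|X_1\|/\mu$. With $c_0=(1-1/\mu)/4$, it follows that

$$\dot d=Ad+2B(K+D)X_1,\qquad \|X_1\|=O(\|d\|),\qquad d^TX_1\ge c_0\|d\|^2. \tag{16}$$

Following Chetaev's instability method, we find a quadratic form $W(d)$ with $W(1,0)=1$ and $\dot W\ge W$. The solution with $d(0)=(1,0)$ then has $W\ge\exp(t)$, so the two agents diverge from each other.

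**Example 1: (H1) cannot be dropped.** Fix any $\delta\ge0$. Take $D=0$ and $\rho=0$, so that (H2) holds, and take the controllable pair

$$A=\begin{bmatrix}1&1\\0&-\beta\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Lemma 2 applies with $P=I$ and $C_0=5$. Let $W=r^2-v^2$. The input enters only $\dot v$, so for some constant $C$,

$$\tfrac12\dot W\ge r^2+\beta v^2-C|v|\,\|d\|\ge\tfrac12r^2+\big(\beta-\tfrac12-\tfrac12C^2\big)v^2 .$$

For large $\beta$ this gives $\dot W\ge\|d\|^2\ge W$.

**Example 2: (H2) cannot be dropped.** Take $\rho=1$ and $\delta=\sqrt2$, as [1] prescribes, and

$$A=\begin{bmatrix}0&2\beta^2\\0&-2\beta^2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&\beta\end{bmatrix},\qquad D=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$

Here (H1) holds, and $D$ has norm $1$ in both matrix norms. Lemma 2 applies with $P=\begin{bmatrix}1&1\\1&2\end{bmatrix}$, because $A^TP+PA+4BB^T=\operatorname{diag}(4,0)$. By (16),

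$$\dot r=2\beta^2v+O(\|d\|),\qquad \dot v=-2\beta^2v+2\beta\tilde r+O(\|d\|).$$

Let $W=(r+v)^2-v^2$. Using $\beta^2v^2-\beta v\tilde v\ge-\tilde v^2/4$ and (16), we get

$$\tfrac12\dot W=2\beta\,d^TX_1+2(\beta^2v^2-\beta v\tilde v)+O(\|d\|^2)\ge(2c_0\beta-C)\|d\|^2 .$$

For large $\beta$ this gives $\dot W\ge2\|d\|^2\ge W$.

**Example 3: the constant $\kappa$ fails for $x_{[r]}$.** Take $n=m=1$, $A=0$, $B=1$ and $\rho=0$, on the path with nine consecutively numbered nodes and unit weights. Both (H1) and (H2) hold. Every feasible point has $\kappa=1$ and $K<0$. Choose $x(0)$ so that

$$y(0)=(-1,-1,-1,-1,-1,-1,-1,\,1,\,6),$$

which is possible because the entries sum to zero. Until the first broadcast after time $0$,

$$\dot y=KLy(0)=K\,(0,0,0,0,0,0,-2,-3,5).$$

The right derivative of $\|x_{[r]}\|^2$ at $t=0$ is therefore $2K(2-3)>0$. So $\|x_{[r]}\|$ initially increases, contrary to the bound $\|x_{[r]}(t)\|\le\exp(-\zeta t)\|x_{[r]}(0)\|$ asserted in [1].

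## V. Conclusion

The design theorem of [1] is false as printed. It holds under (H1) and (H2), with the constants in (6), and its proof then reduces to one Lyapunov identity for the full disagreement vector and a few scalar inequalities. The same identity shows that the smaller program (13) achieves any prescribed rate and resilience level, for every controllable pair on a connected undirected graph.

## References

[1] A. Amini, Z. Zeinali, A. Asif, and A. Mohammadi, "Performance constrained distributed event-triggered consensus in multi-agent systems," arXiv:1702.06285.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[3] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 5, pp. 1291–1297, 2012.

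[4] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," arXiv:1712.00429.

[5] E. Garcia, Y. Cao, and D. W. Casbeer, "Decentralized event-triggered consensus with general linear dynamics," *Automatica*, vol. 50, no. 10, pp. 2633–2640, 2014.

[6] D. Yang, W. Ren, X. Liu, and W. Chen, "Decentralized event-triggered consensus for linear multi-agent systems under general directed graphs," *Automatica*, vol. 69, pp. 242–249, 2016.

[7] Z. Li, Z. Duan, G. Chen, and L. Huang, "Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint," *IEEE Trans. Circuits Syst. I*, vol. 57, no. 1, pp. 213–224, 2010.

[8] Z. Li, Z. Duan, and F. L. Lewis, "Distributed robust consensus control of multi-agent systems with heterogeneous matching uncertainties," arXiv:1312.7379.

[9] E. Garcia, Y. Cao, X. Wang, and D. W. Casbeer, "Decentralized event-triggered consensus of linear multi-agent systems under directed graphs," arXiv:1502.03500.

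[10] H. Yu and F. Hao, "Design of event conditions in event-triggered control systems: A non-fragile control system approach," *IET Control Theory Appl.*, vol. 10, no. 9, pp. 1069–1077, 2016.

[11] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," arXiv:1407.7921.

[12] E. S. Armstrong, "An extension of Bass' algorithm for stabilizing linear continuous constant systems," *IEEE Trans. Autom. Control*, vol. 20, no. 1, pp. 153–154, 1975.
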